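# Iteration Bounds of a Predictor-Corrector Infeasible-Interior-Point Algorithm for Solvable Monotone SDLCPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(n\log\frac1\epsilon)$ iteration bound of Shida, Shindoh and Kojima for their predictor-corrector algorithm with inexact search directions. The problem is assumed solvable. The constant depends on the parameters of the algorithm and, unavoidably, on the size $\omega$ of a solution relative to the initial point. As a by-product, the same assumptions give the bound $O(\sqrt n\,(\omega+\log\frac1\epsilon))$, even from an infeasible start.

## 1 Introduction

The monotone semidefinite linear complementarity problem (SDLCP) of Kojima, Shindoh and Hara [6] is a common model for linear, convex quadratic and semidefinite programs. Interior-point algorithms for it can use many search directions. Shida, Shindoh and Kojima [11] treat these together as inexact versions of the HRVW-KSH-M direction [2, 6, 9], called admissible directions. They announce that a Mizuno-Todd-Ye type algorithm [8] with arbitrary admissible directions needs $O(n\log\frac1\epsilon)$ iterations on a solvable problem.

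Bounds of this order are known for particular directions; see, for example, [10, 12]. The usual analysis of an infeasible start [6, 10, 15] has four stages:

1. Bound the size of the iterates.
2. Deduce a bound on the infeasibility residual in the scaling of the current iterate.
3. Split the direction into a residual part and a homogeneous part, and estimate both.
4. Obtain the step length from a quadratic inequality with leading coefficient $O(n^2)$.

This route is still in use, even for vector problems [7, Section 4]. The announcement [11] has no proofs, and we have not seen the full text of its authors' journal paper [5] on the subject. Our comparison is therefore with the route just described.

We keep stage 1 and remove stages 2–4. The idea is to look at the point where the predictor step ends. By definition that point lies in the neighborhood of the central path, so stage 1 applies to both ends of the step. Monotonicity between the two ends (Lemma 2.2) then gives a *linear* inequality for the step length. The only other tool is a one-step estimate (Lemma 2.1), which the corrector needs anyway. The proof covers the whole parameter range of [11] and treats feasible and infeasible starts together.

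Several ingredients are standard. The symmetrization inequality in Lemma 2.1 and the continuity argument for positive definiteness follow Monteiro [9] and Zhang [15]. Inequality (5) is a form of the usual squaring of the scaled Newton equation. Stage 1 and the constant $\omega$ are taken from the earlier literature [3, 4, 6].

The last subsection, which the main proof does not use, sums the same monotonicity inequality over the iterations. For fixed $\omega$, fixed parameters and $\epsilon\le\frac12$, this lowers the factor $n$ in the iteration bound to $\sqrt n$.

## 2 Admissible Search Directions

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{Tr}XY$ and $X\circ Y=\frac12(XY+YX)$. All norms are Frobenius norms. For pairs $Z=(X,Y)$ and $Z'=(X',Y')$ in $\mathcal S\times\mathcal S$, put

$$q(Z)=X\bullet Y,\qquad \langle Z,Z'\rangle=X\bullet Y'+X'\bullet Y .$$

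Then $q(Z+Z')=q(Z)+\langle Z,Z'\rangle+q(Z')$. The semidefinite order on pairs is componentwise, so $\langle Z,Z'\rangle\ge0$ whenever $Z,Z'\succeq0$.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$. We assume that it is monotone, which means that $q\ge0$ on the linear space $\mathcal L=\mathcal F-\mathcal F$. The SDLCP is:

$$\text{find } Z\in\mathcal F \text{ with } Z\succeq0 \text{ and } q(Z)=0. \tag{1}$$

As in [11], we assume that (1) has a solution $Z^*$. Given an initial point $Z^0\succ0$, put $\mu_0=q(Z^0)/n$ and $D=Z^0-Z^*$. Fix $\omega\ge1$ with $Z^*\preceq\omega Z^0$, which is possible because $Z^0\succ0$. Let $\psi=0$ if $Z^0\in\mathcal F$, and $\psi=1$ otherwise. For $\gamma\in[0,1)$ and $\theta\in[0,1]$, define

$$\mathcal F(\theta)=\mathcal F+\theta D,\qquad
\mathcal N(\gamma,\theta)=\left\{Z\in\mathcal F(\theta): Z\succeq0,\ \|X^{\frac12}YX^{\frac12}-\theta\mu_0I\|\le\gamma\theta\mu_0\right\}.$$

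The set $\mathcal F(\theta)$ does not change if $Z^*$ is replaced by another point of $\mathcal F$, and it equals $\mathcal F$ when $\psi=0$. For $Z\in\mathcal N(\gamma,\theta)$, the eigenvalues of $X^{\frac12}YX^{\frac12}$ lie within $\gamma\theta\mu_0$ of $\theta\mu_0$. Hence

$$q(Z)\le(1+\gamma)\theta\mu_0n,\qquad\text{and}\quad Z\succ0\ \text{ if }\theta>0. \tag{2}$$

Let $Z\in\mathcal N(\gamma,\theta)$ with $\mu=\theta\mu_0>0$. For a direction $dZ=(dX,dY)$, put

$$V=\tfrac1\mu X^{\frac12}YX^{\frac12},\quad A=X^{-\frac12}dX\,X^{-\frac12},\quad B=\tfrac1\mu X^{\frac12}dY\,X^{\frac12},\quad H=B+A\circ V. \tag{3}$$

Note that $A\bullet B=q(dZ)/\mu$. Fix $\kappa\in[0,1)$ and $\lambda\ge0$. The direction is *admissible* with parameter $\beta\in[0,1]$ if

$$Z+dZ\in\mathcal F(\beta\theta),\qquad \|H+V-\beta I\|\le\rho_\beta\equiv\kappa\gamma+(\kappa+\lambda)(1-\beta)\sqrt n. \tag{4}$$

This is condition (2) of [11], with the inequality divided by $\mu$. It implies

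$$\|H\|\le h_\beta\equiv\rho_\beta+\gamma+(1-\beta)\sqrt n .$$

In an orthonormal eigenbasis of $V$ we have $H_{ij}=B_{ij}+v_{ij}A_{ij}$, where $v_{ij}\in[1-\gamma,1+\gamma]$ is the mean of two eigenvalues of $V$. Summing $H_{ij}^2/v_{ij}=v_{ij}A_{ij}^2+B_{ij}^2/v_{ij}+2A_{ij}B_{ij}$ gives, for every $dZ$,

$$(1-\gamma)\|A\|^2+\frac{\|B\|^2}{1+\gamma}\le\frac{\|H\|^2}{1-\gamma}-2A\bullet B. \tag{5}$$

In particular the linear map $dZ\mapsto H$ is injective on $\mathcal L$, so it maps $\mathcal L$ onto $\mathcal S$. Thus admissible directions exist, even with $H=\beta I-V$.

From now on let

$$K=\frac1{2(1-\gamma)}\sqrt{\frac{1+\gamma}{1-\gamma}} .$$

**Lemma 2.1.** *Let $dZ$ be admissible with parameter $\beta$ at $Z\in\mathcal N(\gamma,\theta)$, where $\theta>0$. Let $\alpha\in[0,1]$ and $\nu=1-\alpha+\alpha\beta$. If $(X_\alpha,Y_\alpha)\equiv Z+\alpha\,dZ\succeq0$, then*

$$\left\|\tfrac1\mu X_\alpha^{\frac12}Y_\alpha X_\alpha^{\frac12}-\nu I\right\|\le(1-\alpha)\|V-I\|+\alpha\rho_\beta+K\left[\alpha^2h_\beta^2-2(1-\gamma)\frac{q(\alpha\,dZ)}{\mu}\right]. \tag{6}$$

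*Proof.* The symmetric matrix on the left has the same eigenvalues as $X_\alpha Y_\alpha/\mu-\nu I$, which is similar to $M=(I+\alpha A)(V+\alpha B)-\nu I$. Let $M_s$ and $M_a$ be the symmetric and skew-symmetric parts of $M$. The square of the left side of (6) is then $\operatorname{Tr}M^2=\|M_s\|^2-\|M_a\|^2\le\|M_s\|^2$, and

$$M_s=(1-\alpha)(V-I)+\alpha(H+V-\beta I)+\alpha^2A\circ B .$$

By the arithmetic-geometric mean inequality, the left side of (5) is at least $\|A\|\|B\|/((1-\gamma)K)$. Hence

$$\|A\circ B\|\le\|A\|\|B\|\le K\left[h_\beta^2-2(1-\gamma)A\bullet B\right].$$

Now (6) follows from (4) and the triangle inequality. ∎

Infeasibility enters (6) only through the number $q(\alpha\,dZ)$, which may be negative. The next lemma bounds it without reference to any direction or scaling.

**Lemma 2.2.** *If $0<\hat\theta\le\theta\le1$, $Z\in\mathcal N(\gamma,\theta)$ and $\hat Z\in\mathcal N(\gamma,\hat\theta)$, then*

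$$-q(\hat Z-Z)\le5\psi\omega^2n\mu_0\,(\theta-\hat\theta).$$

*Proof.* Put $t=\theta-\hat\theta$. We have $\hat Z-Z+tD\in\mathcal L$ and $q(D)=n\mu_0-\langle Z^0,Z^*\rangle\le n\mu_0$. So monotonicity gives

$$-q(\hat Z-Z)\le t\,\langle\hat Z-Z,D\rangle+t^2n\mu_0. \tag{7}$$

The point $G=\theta Z^0+(1-\theta)Z^*$ lies in $\mathcal F(\theta)$, so $q(Z-G)\ge0$. Using (2) and $\langle Z^0,Z^*\rangle\le2\omega n\mu_0$, we get

$$\theta\langle Z,Z^0\rangle\le\langle Z,G\rangle\le q(Z)+q(G)\le\big[2+\theta+2(1-\theta)\omega\big]\theta n\mu_0 .$$

Thus $\langle Z,Z^0\rangle\le4\omega n\mu_0$, and the same holds for $\hat Z$. Since $(1-\omega)Z^0\preceq D\preceq Z^0$,

$$\langle\hat Z-Z,D\rangle\le\langle\hat Z,Z^0\rangle+(\omega-1)\langle Z,Z^0\rangle\le4\omega^2n\mu_0. \tag{8}$$

For $\psi=1$ the lemma follows from (7) and (8). For $\psi=0$ it holds because $\hat Z-Z\in\mathcal L$. ∎

## 3 Predictor-Corrector Algorithm

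We now state the algorithm of [11] and prove its convergence theorem.

**Algorithm 3.1.**

**Step 0.** Take $\epsilon\in(0,1)$, $\lambda\ge0$, $\gamma\in(0,1)$ and $\kappa\in[0,1)$ with $\tau\equiv\kappa+K(1+\kappa)^2\gamma<1$. Take $Z^0\in\mathcal N(\tau\gamma,1)$, and set $\theta_0=1$ and $k=0$.

**Step 1 (Predictor).** Find any admissible direction $dZ$ at $Z^k\in\mathcal N(\gamma,\theta_k)$ with $\beta=0$. Set

$$\alpha_k=\max\left\{\alpha\in[0,1]: Z^k+\alpha'dZ\in\mathcal N(\gamma,(1-\alpha')\theta_k)\text{ for all }\alpha'\in[0,\alpha]\right\},$$

$\hat Z^k=Z^k+\alpha_k\,dZ$ and $\theta_{k+1}=(1-\alpha_k)\theta_k$. Stop if $\theta_{k+1}\le\epsilon$.

**Step 2 (Corrector).** Find any admissible direction $d\hat Z$ at $\hat Z^k\in\mathcal N(\gamma,\theta_{k+1})$ with $\beta=1$. Set $Z^{k+1}=\hat Z^k+d\hat Z$, increase $k$ by one, and return to Step 1. ∎

**Theorem 3.2.** *Suppose that (1) has a solution $Z^*\preceq\omega Z^0$, where $\omega\ge1$. With the data of Step 0, put*

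$$\bar\alpha=\frac{(1-\tau)\gamma}{(1+K)(4+\lambda)\sqrt n+10K\psi\omega^2n}.$$

*Then Algorithm 3.1 is well defined, and all its iterates satisfy $Z^k\in\mathcal N(\tau\gamma,\theta_k)$, $\hat Z^k\in\mathcal N(\gamma,\theta_{k+1})$ and*

$$\theta_{k+1}\le(1-\bar\alpha)^{k+1},\qquad \hat X^k\bullet\hat Y^k\le(1+\gamma)(1-\bar\alpha)^{k+1}\mu_0n .$$

*It stops within $\lceil\bar\alpha^{-1}\log\frac1\epsilon\rceil$ iterations. For fixed $\gamma,\kappa,\lambda,\omega$ we have $\bar\alpha^{-1}=O(n)$. If $Z^0$ is feasible, then $\bar\alpha^{-1}=O(\sqrt n)$ independently of $\omega$.*

*Proof.* We use induction on $k$. Suppose that $Z^k\in\mathcal N(\tau\gamma,\theta_k)$ and $\theta_k>0$.

*Predictor.* The maximum defining $\alpha=\alpha_k$ is attained, because the conditions are closed and hold at $0$. Hence $\hat Z^k\in\mathcal N(\gamma,\theta_{k+1})$. We claim that $\alpha\ge\bar\alpha$, and we may assume $\alpha<1$.

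Then $\hat Z^k\succ0$ by (2). Also $Z^k+\alpha'dZ\in\mathcal F((1-\alpha')\theta_k)$ for every $\alpha'\in[0,1]$. So only the norm constraint can have ended the step, and the left side of (6) equals $(1-\alpha)\gamma$. Since $\|V-I\|\le\tau\gamma$ and $\rho_0+\gamma\le h_0$, inequality (6) yields

$$(1-\tau)\gamma\le\alpha h_0+K\left[\alpha^2h_0^2-2(1-\gamma)\frac{q(\hat Z^k-Z^k)}{\theta_k\mu_0}\right]. \tag{9}$$

Note that $h_0\le(4+\lambda)\sqrt n$. If $\alpha h_0\ge1$, the claim follows at once. Otherwise $\alpha^2h_0^2\le\alpha h_0$, and Lemma 2.2 with $\theta_k-\theta_{k+1}=\alpha\theta_k$ turns (9) into

$$(1-\tau)\gamma\le\alpha\left[(1+K)h_0+10K\psi\omega^2n\right].$$

So $\alpha\ge\bar\alpha$ in this case too.

*Corrector.* Here $d\hat Z\in\mathcal L$, so $q(d\hat Z)\ge0$. Also $\nu=1$ and $\rho_1+Kh_1^2=\tau\gamma$. Thus, for all $\alpha\in[0,1]$, the right side of (6) is at most $(1-\alpha)\gamma+\alpha\tau\gamma<1$.

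Suppose that $\hat Z^k+\alpha\,d\hat Z\succ0$ fails for some $\alpha\in[0,1]$. At the first such $\alpha$ the pair is positive semidefinite and $X_\alpha^{\frac12}Y_\alpha X_\alpha^{\frac12}$ is singular. The left side of (6) is then at least $1$, a contradiction. Hence (6) applies with $\alpha=1$ and gives $Z^{k+1}\in\mathcal N(\tau\gamma,\theta_{k+1})$.

This completes the induction and shows that $\theta_{k+1}\le(1-\bar\alpha)^{k+1}\le\exp(-(k+1)\bar\alpha)$. The iteration bound follows, and (2) gives the bound on $\hat X^k\bullet\hat Y^k$. ∎

**Remark 3.3.** This proves Theorem 3.2 and Remark 3.3 of [11], with three misprints corrected.

- The definition of $\mathcal F(\theta)$ there has $Y^0-X'$ for $Y^0-Y'$.
- The arguments of $\mathcal N$ are interchanged in Step 1.
- The theorem has $\hat Z^k\in\mathcal N(\gamma,\theta_k)$. The index must be $k+1$, since the sets $\mathcal F(\theta)$ are pairwise disjoint when $\psi=1$.

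**Remark 3.4.** The dependence on $\omega$ is hidden in the $O$-notation of [11], and some such dependence is necessary. Take $n=1$, $\mathcal F=\{\omega\}\times\mathbb R$, $Z^0=(1,1)$ and $\kappa=\lambda=0$. A corrector step leaves $X$ unchanged. In a predictor step $B=-(1+A)V$, so $V+\alpha B\ge0$ forces $\alpha A\le1$, and $X$ at most doubles. Since $X=\theta+(1-\theta)\omega$ on $\mathcal F(\theta)$, reaching $\theta\le\frac12$ takes at least $\log_2(\omega/2)$ iterations.

### A Sharper Iteration Bound

The first term on the right of (7), divided by $t$, telescopes. This limits how often short steps can occur. Bounds of order $\sqrt n$ without a feasible start are classical for homogeneous embeddings [14]. For a direct infeasible method, Gu and Roos [1] refuted a conjecture that would have made *every* step of order $1/\sqrt n$. The result below concerns only the total number of steps. Estimating that number along the exact central path is an idea of Sonnevend, Stoer and Zhao [13].

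Here, and only here, we use an outside result [6]: *if a monotone affine subspace of $\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ contains a positive definite pair, then for each $\mu>0$ it contains a positive definite pair with $XY=\mu I$.*

**Theorem 3.5.** *Under the assumptions of Theorem 3.2, let $\ell=\log\frac1\epsilon$. Algorithm 3.1 stops within $1+C\sqrt{n\ell(\ell+\omega^2)}$ iterations, where $C$ depends only on $\gamma,\kappa,\lambda$.*

*Proof.* Suppose that the algorithm stops at $k=m$, where we may assume $m\ge1$. Then $\theta_m>\epsilon$, so $0<\alpha_k<1$ for $k<m$ and $\sum_{k<m}\alpha_k\le\ell$. For each $k\le m$, the quoted result applied to $\mathcal F(\theta_k)$ gives a point $\tilde Z^k\in\mathcal N(0,\theta_k)$. For $k<m$ put

$$W^k=\tilde Z^{k+1}-\tilde Z^k,\qquad \eta_k=2n\alpha_k^2-\frac{q(W^k)}{\theta_k\mu_0}.$$

Apply (7) to $\tilde Z^k$ and $\tilde Z^{k+1}$ with $t=\alpha_k\theta_k$, divide by $t\mu_0$, and sum. By (8),

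$$\sum_{k<m}\frac{\eta_k}{\alpha_k}\le2n\ell+\frac{\langle\tilde Z^m-\tilde Z^0,D\rangle}{\mu_0}+n\le n(2\ell+5\omega^2).$$

It suffices to show that $\eta_k\ge c$ for some $c=c(\gamma,\kappa,\lambda)>0$. Indeed, the Cauchy-Schwarz inequality then gives

$$m^2\le\sum_{k<m}\alpha_k\sum_{k<m}\frac1{\alpha_k}\le\frac{n\ell(2\ell+5\omega^2)}{c}.$$

Fix $k$, write $\alpha=\alpha_k$ and $\eta=\eta_k$, and assume $\eta\le1$. Implied constants below depend only on $\gamma,\kappa,\lambda$. The scaling (3) at $Z^k$ divides $q$ by $\theta_k\mu_0$. It sends $Z^k$ to $(I,V)$ and the predictor direction to $(A,B)$. It sends $\tilde Z^k$ and $\tilde Z^{k+1}$ to pairs of the form $(P,P^{-1})$ and $(Q,(1-\alpha)Q^{-1})$, with $P,Q\succ0$. Let $(W_1,W_2)$ be the image of $W^k$.

First we bound the eigenvalues $p_i$ of $P$. Monotonicity gives $(P-I)\bullet(P^{-1}-V)\ge0$. With $r=\|P-I\|$, it follows that

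$$\frac{r^2}{1+r}\le\sum_i\frac{(p_i-1)^2}{p_i}\le(P-I)\bullet(I-V)\le\gamma r .$$

Hence $r\le\gamma/(1-\gamma)$ and $p_i+1/p_i\le2+\gamma r=O(1)$.

Next we bound $s^2\equiv\|W_1\|^2+\|W_2\|^2$. With $T=P^{-\frac12}QP^{-\frac12}$, we have

$$P^{-\frac12}W_1P^{-\frac12}=T-I,\qquad P^{\frac12}W_2P^{\frac12}=(1-\alpha)T^{-1}-I .$$

The corresponding eigenvalues $u_i,w_i>-1$ of these two matrices satisfy $(1+u_i)(1+w_i)=1-\alpha$, and $\eta=\sum_i(2\alpha^2-u_iw_i)$. If $u_iw_i>0$, then $u_i,w_i\in(-\alpha,0)$. So each term of this sum is at least $\max\{\alpha^2,|u_iw_i|\}$. Therefore $n\alpha^2\le\eta$ and

$$\sum_i(u_i^2+w_i^2)=\sum_i\left[(\alpha+u_iw_i)^2-2u_iw_i\right]\le6\eta .$$

Thus $\alpha^2h_0^2=O(\eta)$ and, by the bound on the $p_i$, also $s^2=O(\eta)$.

Finally, put $x^2=\alpha^2(\|A\|^2+\|B\|^2)$. Since $\hat Z^k-Z^k-W^k\in\mathcal L$, we have $(\alpha A-W_1)\bullet(\alpha B-W_2)\ge0$, so $-2\alpha^2A\bullet B\le2xs+s^2$. Now (5) gives

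$$(1-\gamma)x^2\le\frac{\alpha^2h_0^2}{1-\gamma}+2xs+s^2,$$

whence $x^2=O(\eta)$. By (9),

$$(1-\tau)\gamma\le\alpha h_0+K(\alpha^2h_0^2+x^2)=O(\sqrt\eta\,).$$

This is the required lower bound on $\eta$. ∎
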